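\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\HS}{{\rm HS}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Conditions}

\title{Conservative derivatives obey It\^o's formula exactly across a Hilbert--Schmidt norm gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative derivative of a Lipschitz map satisfies the chain rule along absolutely continuous curves. We ask whether it remains valid along continuous semimartingales, whose noise may be arbitrarily degenerate. In separable Hilbert spaces the answer depends on a norm gap, which we determine exactly. Let $T$ be a bounded operator from the state space of the process to the domain of the map. If $T$ is Hilbert--Schmidt, then along every square integrable continuous semimartingale, every bounded conservative derivative satisfies It\^o's formula up to a remainder of zero quadratic variation. It is also semismooth in mean square when the bracket of the process is absolutely continuous. If $T$ is not Hilbert--Schmidt, both conclusions fail for some martingale, and some Lipschitz function of its image has no quadratic variation. No semialgebraicity, convexity, or ellipticity is assumed.
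\end{abstract}

\section{Introduction}
A generalized derivative $G$ of a Lipschitz map $F$ is useful to an algorithm when it predicts the increments of $F$ along the paths that the algorithm produces. Subgradient flows, Newton iterations, and diffusions each lead to their own version of this requirement.

\paragraph{Conservativity.}
Following Bolte and Pauwels \cite{BP}, one calls $G$ \emph{conservative} if
\begin{equation}\label{eqn:cons}
\frac{d}{dt}(F\circ\gamma)(t)=G(\gamma(t))\dot\gamma(t)\qquad\text{for a.e. }t
\end{equation}
along every absolutely continuous curve $\gamma$. The property is stable under composition, and is therefore inherited by the output of automatic differentiation.

\paragraph{Semismoothness.}
Newton methods \cite{Mif,QS} use the estimate
$$F(y)-F(x)-G(y)(y-x)=o(\|y-x\|)\qquad\text{as }y\to x.$$
In function spaces it typically requires a \emph{norm gap}: the increment must be measured in a norm stronger than one in which $F$ is Lipschitz. For instance, $\max(0,\cdot)$ with its usual derivative is semismooth from $L^p(0,1)$ to $L^2(0,1)$ for $p>2$, but not for $p=2$ \cite{HIK,Ulb}.

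\paragraph{It\^o's formula.}
Along a continuous semimartingale $Z$ with martingale part $N$, the counterpart of \eqref{eqn:cons} asks that
$$F(Z_t)-\int_0^t G(Z_s)\,dN_s\qquad\text{have zero quadratic variation.}$$
In that case $F(Z)$ is a Dirichlet process in the sense of F\"ollmer \cite{Fol}. Formulas of this type are available for Lipschitz functions of one variable \cite{BY,Low}, for convex functions on $\R^n$ \cite{Bou,Gri}, and for $C^1$ functions on Banach spaces \cite{DR}. Sobolev functions can be treated when the process is Brownian motion or a symmetric diffusion \cite{FP,FOT,AC}.

\bigskip

Davis and Drusvyatskiy \cite{DD} proved that the first two properties are equivalent for semialgebraic maps: both say that $G$ is the true derivative along the tangent spaces of a stratification. For general Lipschitz functions on $\R^n$, semismooth generalized gradients are still conservative \cite{BLP}, but $x^2\sin(1/x)$ rules out the converse. We show that the equivalence returns, for all Lipschitz maps between Hilbert spaces, once semismoothness is tested in mean square along random paths. It\^o's formula then becomes a third equivalent property. The price is a norm gap, and our main result identifies its exact size.

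\begin{theorem}[Informal]
Let $T\colon U\to H$ be a bounded operator between separable Hilbert spaces. Let $X$ range over square integrable continuous semimartingales in $U$, let $F$ range over Lipschitz maps from $H$ to separable Hilbert spaces, and let $G$ range over bounded conservative derivatives of $F$. The following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $T$ is Hilbert--Schmidt.
\item $F(TX)$ is always a Dirichlet process.
\item $G$ always satisfies It\^o's formula along $TX$.
\item $G$ is always semismooth in mean square along $TX$, provided the bracket of $X$ is absolutely continuous.
\end{enumerate}
\end{theorem}

In finite dimensions every operator is Hilbert--Schmidt, so no gap is needed. In infinite dimensions even compactness is not enough. For the inclusion $H^s\subset L^2$ on the $d$-dimensional torus, the threshold is $s>d/2$. For the inclusion of a separable reproducing kernel Hilbert space in $L^2(\nu)$, it is the usual assumption $\int k(x,x)\,d\nu<\infty$ of learning theory. We treat only continuous processes whose drift has finite variation in $U$, so mild solutions of stochastic PDEs are in general not covered.

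As in \cite{DD}, the proof passes through a tangential condition. The strata are replaced by tangent spaces to a measure, modeled on the decomposability bundle of Alberti and Marchese \cite{AM}. Eriksson-Bique and Murugan \cite{EM} have used that bundle to study symmetric Dirichlet forms. Our processes have no symmetry, and the main task is to build rectifiable curves out of their paths with a length bound that does not depend on the dimension. We obtain the curves from the strong concavity of an optimal transport functional.

\section{Notation and preliminaries}
All Hilbert spaces are real and separable, and all measures on them are Borel. The symbol $\|\cdot\|_{\HS}$ denotes the Hilbert--Schmidt norm and $|\alpha|$ the total mass of a measure $\alpha$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

\subsection{Variational analysis}
For a Lipschitz map $F\colon H\to K$ we use the two-sided directional derivative
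$$F'(x,v):=\lim_{t\to0}\frac{F(x+tv)-F(x)}{t}.$$
An \emph{operator field} is a uniformly bounded family of linear operators $G(x)\colon H\to K$ such that $x\mapsto G(x)v$ is Borel for each $v$. It is \emph{conservative} for $F$ if \eqref{eqn:cons} holds along all absolutely continuous curves. We will also need curves with jumps. We write $\Var\Gamma$ for the total variation of a function $\Gamma$ from a compact interval to $H$.

\begin{lemma}[Curves]\label{lem:curves}
Let $\Var\Gamma<\infty$, let $F$ be Lipschitz, and let $E\subset H$ be Borel. For a.e.\ $a$ the derivative $\dot\Gamma(a)$ exists, and $(x,v)=(\Gamma(a),\dot\Gamma(a))$ has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $F'(x,v)$ exists. Given a conservative field $G$ for $F$, it equals $G(x)v$.
\item If $x\in E$, then $\dist(x+tv,E)=o(t)$ as $t\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
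Let $s(a)$ be $a$ plus the variation of $\Gamma$ up to $a$. Filling jumps with segments gives a Lipschitz curve $\gamma$ with $\Gamma=\gamma\circ s$. The function $s$ is differentiable a.e. It expands distances, so preimages of null sets under $s$ are null. Since $\gamma$ and $F\circ\gamma$ are differentiable a.e., the derivative $\dot\Gamma$ exists and (i) holds a.e. Property (ii) holds at every density point of $\Gamma^{-1}(E)$ at which $\Gamma$ is differentiable.
\end{proof}

Call a finite measure $\pi$ on $H\times H$ a \emph{curve measure} if it vanishes on every Borel set $S$ with the following property: whenever $\Var\Gamma<\infty$, one has $(\Gamma(a),\dot\Gamma(a))\notin S$ for a.e.\ $a$. The conclusions (i) and (ii) above then hold for $\pi$-a.e.\ $(x,v)$. The next lemma adapts the construction of \cite{AM} to Hilbert spaces; the ideas in its proof come from there.

\begin{lemma}[Tangent spaces]\label{lem:bundle}
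Let $\mu$ be a finite measure on $H$. There is a curve measure $\pi=\mu(dx)\pi_x(dv)$, with probability measures $\pi_x$, such that the closed spans $V_\mu(x)$ of the supports of $\pi_x$ have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The orthogonal projections $P(x)$ onto $V_\mu(x)$ form an operator field.
\item Every curve measure whose first marginal is absolutely continuous with respect to $\mu$ is concentrated on $\{(x,v):v\in V_\mu(x)\}$.
\item For every Lipschitz $F\colon H\to K$ there is an operator field $\nabla_\mu F$ such that, for $\mu$-a.e.\ $x$, we have $F'(x,v)=\nabla_\mu F(x)v$ for all $v\in V_\mu(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider all curve measures $\pi$ with first marginal $\mu$; one of them is $\mu\otimes\delta_0$. The associated projection $P_\pi(x)$ is the strong limit of $R(x)(R(x)+1/n)^{-1}$, where $R(x)=\int\frac{v\otimes v}{1+\|v\|^2}\,\pi_x(dv)$. Hence it is an operator field. Fix an orthonormal basis $(e_i)$ and choose $\pi$ to maximize $\int\sum_i2^{-i}\|P_\pi(x)e_i\|^2d\mu$. The maximum is attained by a countable convex combination of a maximizing sequence. Averaging $\pi$ with a competitor cannot enlarge the spans on a set of positive measure, which proves (ii) for competitors. The general case of (ii) follows after adding $\mu\otimes\delta_0$ and dividing by the density of the first marginal.

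For (iii), choose a Borel map $v(x,u)$ that has law $\pi_x$ when $u$ is uniform on $[0,1]$. Let $u_1,u_2,\ldots$ be independent and uniform, and set $v_i(x)=v(x,u_i)$. Almost surely, for $\mu$-a.e.\ $x$, the vectors $v_i(x)$ span a dense subspace of $V_\mu(x)$ and the derivatives $\ell_i(x)=F'(x,v_i(x))$ exist. We claim that for all rational $c_1,\ldots,c_n$, almost surely,
$$F'\Big(x,\sum_{i\le n}c_iv_i(x)\Big)=\sum_{i\le n}c_i\ell_i(x)\qquad\text{for }\mu\text{-a.e. }x.$$
Suppose this holds for $n-1$. Fix $u_1,\ldots,u_{n-1}$ and put $w=\sum_{i<n}c_iv_i$ and $\ell=\sum_{i<n}c_i\ell_i$. By the theorems of Egorov and Lusin, $\mu$-almost all of $H$ is covered by countably many compact sets $E$ on which $w,\ell$ are continuous and the difference quotients defining $F'(x,w(x))$ converge uniformly. By Lemma~\ref{lem:curves}(ii), for a.e.\ $u_n$ and $\mu$-a.e.\ $x\in E$ there are points $x_t=x+tc_nv_n(x)+o(t)$ in $E$. Therefore
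\begin{align*}
F(x+tc_nv_n(x)+tw(x))&=F(x_t+tw(x_t))+o(t)=F(x_t)+t\ell(x_t)+o(t)\\
&=F(x)+tc_n\ell_n(x)+t\ell(x)+o(t),
\end{align*}
and the claim follows. Since $F$ is Lipschitz, $F'(x,\cdot)$ exists and is linear on all of $V_\mu(x)$ for $\mu$-a.e.\ $x$. Set $\nabla_\mu F(x)v=F'(x,P(x)v)$ on a Borel set of such points of full measure, and $\nabla_\mu F(x)=0$ elsewhere.
\end{proof}

Property (ii) determines $V_\mu$ up to a $\mu$-null set. Moreover, since kernels are closed subspaces, any two operator fields satisfy
\begin{equation}\label{eqn:agree}
G_1(x)v=G_2(x)v\ \text{ for $\pi$-a.e. }(x,v)\quad\Longrightarrow\quad G_1=G_2\text{ on }V_\mu\ \ \mu\text{-a.e.}
\end{equation}

\subsection{Stochastic analysis}
We refer to \cite{Met} for stochastic integration in Hilbert spaces. In this paper, a \emph{semimartingale} in $U$ is a continuous adapted process $X=X_0+M+A$ on $[0,1]$ with $M_0=A_0=0$, where $M$ is a square integrable martingale and the variation $|A|_1$ of $A$ is square integrable. Any continuous semimartingale acquires this integrability after stopping.

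We write $[M]$ for the scalar quadratic variation, or bracket, of $M$. There is a predictable process $Q$ of positive operators of trace one such that
\begin{equation}\label{eqn:isom}
\Big[\int\Theta\,dM\Big]=\int\|\Theta Q^{1/2}\|_{\HS}^2\,d[M]
\end{equation}
for all bounded predictable operator-valued $\Theta$. Along partitions by stopping times with mesh tending to zero, the sums of squared increments $\sum\|\Delta X\|^2$ converge to $[M]_1$ in $L^1$.

A process $Y$ has \emph{zero energy} if $\EE\sum\|\Delta Y\|^2\to0$ as the mesh of a deterministic partition of $[0,1]$ tends to zero. Averaging over translates of a grid of mesh $h$ then gives
\begin{equation}\label{eqn:average}
\lim_{h\searrow0}\ \frac1h\,\EE\int_0^{1-h}\|Y_{t+h}-Y_t\|^2dt=0.
\end{equation}
A continuous adapted process $Z$ is a \emph{Dirichlet process} if $Z-N$ has zero energy for some continuous square integrable martingale $N$ with $N_0=0$. The \emph{martingale part} $N$ is unique, and $\sum\|\Delta Z\|^2\to[N]_1$ in $L^1$.

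\section{Main results}
We begin by fixing the maps under study and the random paths along which they will be tested.

\begin{assumption}\label{ass:standing}
The map $F\colon H\to K$ is Lipschitz, and $G$ is an operator field from $H$ to $K$.
\end{assumption}

A \emph{test process} in $H$ is a process $Z=\Phi(TX)$, where $X$ is a semimartingale in a Hilbert space $U$, the operator $T\colon U\to H_0$ is Hilbert--Schmidt, and $\Phi\colon H_0\to H$ is Lipschitz. We call $X$ and $Z$ \emph{regular} if $[M]$ is absolutely continuous in time. Theorem~\ref{thm:ito} will show that every test process is a Dirichlet process.

\begin{condition}
We compare four properties of the pair $(F,G)$.
\begin{enumerate}[leftmargin=*]
\item\label{c:cons} {\bf (Conservative derivative)} Equation \eqref{eqn:cons} holds along every absolutely continuous curve.
\item\label{c:tan} {\bf (Tangential derivative)} For every finite measure $\mu$ on $H$ and $\mu$-a.e.\ $x$,
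$$G(x)v=F'(x,v)\qquad\forall v\in V_\mu(x).$$
\item\label{c:ito} {\bf (It\^o derivative)} For every test process $Z$, with martingale part $N$,
\begin{equation}\label{eqn:ito}
F(Z)-\int G(Z)\,dN\qquad\text{has zero energy.}
\end{equation}
\item\label{c:semi} {\bf (Semismooth in mean square)} For every regular test process $Z$,
\begin{equation}\label{eqn:semi}
\lim_{h\searrow0}\ \frac1h\,\EE\int_0^{1-h}\big\|F(Z_{t+h})-F(Z_t)-G(Z_{t+h})(Z_{t+h}-Z_t)\big\|^2dt=0.
\end{equation}
\end{enumerate}
\end{condition}

\paragraph{Conservative and tangential derivatives.}
The first two conditions are deterministic. Condition~\ref{c:tan} takes the place of the stratified derivative of \cite{DD}. Its equivalence with condition~\ref{c:cons} is a quick consequence of Lemma~\ref{lem:bundle}.

\paragraph{It\^o derivatives.}
The noise in condition~\ref{c:ito} may be degenerate. The process can therefore spend all of its time where $F$ is not differentiable, and the values of $G$ at such points matter. The map $\Phi$ makes the class of test processes stable under Lipschitz maps, as the intermediate layers of a composition require.

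\paragraph{Semismoothness.}
Increments of a regular test process over time $h$ are of order $\sqrt h$. Condition~\ref{c:semi} is thus the usual estimate with $x=Z_t$ and $y=Z_{t+h}$, averaged over time and randomness. When $F$ and $G$ are semialgebraic, Theorem~\ref{thm:equiv} below and \cite[Theorem 3.5]{DD} show that it is equivalent to semismoothness at every point.

\subsection{The noise is tangential}
We first show that the noise of $TX$ lies in the tangent spaces of its occupation measure. Let $\BB$ be the closed unit ball of $U$. For nonzero finite measures $\alpha,\beta$ on $\BB$, let $W(\alpha,\beta)$ be the $1$-Wasserstein distance in $H$ between the images of $\alpha/|\alpha|$ and $\beta/|\beta|$ under $T$. We use Kantorovich duality and the gluing of couplings as in \cite{Vil}.

The functional in the next lemma is a truncated version of the maximal covariance used in martingale transport \cite{BBHK}. The smoothing argument behind (ii) is familiar from the analysis of follow-the-perturbed-leader methods \cite{ALST,SN}.

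\begin{lemma}[Strong concavity]\label{lem:concave}
Suppose $T$ has finite rank and $\|T\|_{\HS}\le1$. There is a positively homogeneous functional $\Psi$ on finite measures on $\BB$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $0\le\Psi(\alpha)\le3|\alpha|$.
\item $\Psi(\alpha+\beta)\ge\Psi(\alpha)+\Psi(\beta)+\frac1{12}\min(|\alpha|,|\beta|)\,W(\alpha,\beta)^2$ for nonzero $\alpha,\beta$.
\item Let $\xi,\xi'$ be random points of $\BB$ and let $\epsilon$ be a fair sign independent of $\xi$. If $\alpha$ is the law of $\xi$ and $\alpha^\pm=\PP(\xi'\in\cdot\,,\,\epsilon=\pm1)$, then
$$\Psi(\alpha)\le\Psi(\alpha^+)+\Psi(\alpha^-)+3\,\EE\big\|\EE[\xi'-\xi\mid\xi]\big\|.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Identify the range of $T$ with $\R^d$ and set $\Omega=T\BB$. Let $\chi$ equal $1$ on $[0,2]$, vanish on $[3,\infty)$, and be affine in between. Let $\rho$ be the probability density on $\R^d$ proportional to $\chi(\|T^*z\|)$ times the standard Gaussian density. The Gaussian mean of $\|T^*z\|^2$ is $\|T\|_{\HS}^2\le1$, so the Gaussian mean of $\chi(\|T^*z\|)$ is at least $3/4$. The product rule gives
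\begin{equation}\label{eqn:score}
\int\|T^*\nabla\rho(z)\|\,dz\le\tfrac43(1+1)\le3.
\end{equation}
Define $\Psi(0)=0$ and
$$\Psi(\alpha)=|\alpha|\max\big\{\EE\ip{T\xi,\zeta}:\ \xi\sim\alpha/|\alpha|,\ \zeta\sim\rho\big\}.$$
The vector $\zeta$ is centered and $\|T^*\zeta\|\le3$, which proves (i).

For (iii), couple $\zeta$ optimally with $\xi$, and make it conditionally independent of $(\xi',\epsilon)$ given $\xi$. Then $\zeta$ is independent of $\epsilon$, so $\EE\ip{T\xi',\zeta}\le\Psi(\alpha^+)+\Psi(\alpha^-)$. It remains to note that $\EE\ip{T(\xi'-\xi),\zeta}=\EE\ip{\EE[\xi'-\xi\mid\xi],T^*\zeta}$.

For (ii), duality gives
\begin{equation}\label{eqn:dual}
\Psi(\alpha)=\inf_{p\in C(\Omega)}\Big\{\int p\circ T\,d\alpha+|\alpha|\Lambda(p)\Big\},\qquad\Lambda(p):=\EE\max_{y\in\Omega}\big(\ip{y,\zeta}-p(y)\big).
\end{equation}
We claim that $s\mapsto\Lambda(p+sg)-\frac32s^2$ is concave whenever $g$ is $1$-Lipschitz. Fix a probability measure $\nu$ with support $\Omega$, and set
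$$u(z,s)=\frac1\kappa\log\int e^{\kappa(\ip{y,z}-p(y)-sg(y))}\,\nu(dy).$$
If $y,y'$ are independent samples from the corresponding Gibbs measure, then
$$\partial_s^2u=\tfrac\kappa2\,\EE(g(y)-g(y'))^2\le\tfrac\kappa2\,\EE\|y-y'\|^2=\Delta_zu.$$
Since $\nabla_zu\in T\BB$, estimate \eqref{eqn:score} yields $\int\rho\,\Delta_zu=-\int\ip{\nabla_zu,\nabla\rho}\le3$. Letting $\kappa\to\infty$ proves the claim.

Write $a=|\alpha|$, $b=|\beta|$, $W=W(\alpha,\beta)$, and $\theta=ab/(a+b)\ge\frac12\min(a,b)$. Choose a $1$-Lipschitz $g$ with $\int g\circ T\,d(\alpha/a-\beta/b)=W$. In \eqref{eqn:dual}, use $p-\lambda\theta g/a$ for $\alpha$ and $p+\lambda\theta g/b$ for $\beta$. The claim gives
$$\Psi(\alpha)+\Psi(\beta)\le\int p\circ T\,d(\alpha+\beta)+(a+b)\Lambda(p)-\lambda\theta W+\tfrac32\lambda^2\theta.$$
Take $\lambda=W/3$ and minimize over $p$.
\end{proof}

We now slice the occupation measure of $TX$ by the level of a real martingale. Strong concavity forces the slices to move with bounded total length.

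\begin{lemma}[From paths to curves]\label{lem:paths}
Suppose $\|T\|_{\HS}\le1$. Let $X$ be a semimartingale with values in $\BB$ such that $\EE[M]_1\le1$ and $\EE|A|_1\le1$. Let $B$ be a continuous martingale in the same filtration with values in $[-1,1]$. Then there is a random function $\Gamma\colon[-2,2]\to H$ with $\EE\,\Var\Gamma\le C$ such that, for all Borel $\varphi\ge0$,
\begin{equation}\label{eqn:dominate}
\EE\int_0^1\varphi(B_t,TX_t)\,d[B]_t\le4\,\EE\int_{-2}^2\varphi(a,\Gamma(a))\,da.
\end{equation}
\end{lemma}
\begin{proof}
After time $1$, freeze $X$ and continue $B$ by an independent Brownian motion until it reaches $\pm4$. Fix $n\ge2$. Let $\tau_0<\dots<\tau_I$ be the successive times at which $B$ reaches a point of $\frac1n\Z$ different from the previous one. Set $S_i=nB_{\tau_i}$ and $\xi_i=X_{\tau_i}$. Then $S$ is a simple random walk, started in $[-n,n]$ and absorbed at $\pm4n$, and $\EE I\le16n^2$. Define
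$$m_k=\EE\sum_{i\le I}\one_{\{S_i=k\}}\delta_{\xi_i},\qquad m_k^\pm=\EE\sum_{i<I}\one_{\{S_i=k,\ S_{i+1}=k\pm1\}}\delta_{\xi_{i+1}}.$$
For $|k|<4n$ we have $|m_k^\pm|=|m_k|/2$. A walk started at $j$ visits $k$ on average $(4n-j\vee k)(4n+j\wedge k)/(4n)$ times, so
\begin{equation}\label{eqn:mass}
3n/4\le|m_k|\le4n\qquad\text{for }|k|\le3n.
\end{equation}

\smallskip
\noindent{\em Step 1: neighboring slices are close.}
Suppose first that $T$ has finite rank. For $|k|<4n$, apply Lemma~\ref{lem:concave}(iii) to the normalization of the measure
$$\EE\sum_{i<I}\one_{\{S_i=k\}}\delta_{(\xi_i,\ \xi_{i+1},\ S_{i+1}-S_i)}.$$
By optional stopping, the sign is fair and independent of the first entry, and only $A$ contributes to the conditional mean of the increment. Summing over $k$ gives
$$\sum_{|k|<4n}\Psi(m_k)\le\sum_{|k|<4n}\big(\Psi(m_k^+)+\Psi(m_k^-)\big)+3.$$
On the other hand, each visit to $k$ is either the initial one or an arrival from a neighbor, so $m_k\ge m_{k-1}^++m_{k+1}^-$. By (i) and (ii), $\Psi$ is monotone and superadditive. For $|k|\le4n$ we therefore have
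$$\Psi(m_k)\ge\Psi(m_{k-1}^+)+\Psi(m_{k+1}^-).$$
When $|k|\le2n$, part (ii) and \eqref{eqn:mass} allow us to add $\frac n{32}W(m_{k-1}^+,m_{k+1}^-)^2$ to the right side. Sum over $k$ and compare with the previous inequality. All interior terms cancel, leaving
$$\frac n{32}\sum_{|k|\le2n}W(m_{k-1}^+,m_{k+1}^-)^2\le\Psi(m_{4n})+\Psi(m_{-4n})+3\le6.$$
The bound $6$ extends to general $T$, which is a norm limit of finite rank operators of no larger Hilbert--Schmidt norm. By Cauchy--Schwarz, $\sum_{|k|\le2n}W(m_{k-1}^+,m_{k+1}^-)\le C$.

Given the sign of the step, the pairs $(\xi_i,\xi_{i+1})$ couple the normalizations of $m_k$ and $m_k^\pm$. Hence
$$\sum_{|k|\le3n}W(m_k,m_k^\pm)\le\frac Cn\,\EE\sum_{i<I}\|\xi_{i+1}-\xi_i\|\le\frac Cn\Big(\sqrt{\EE I\cdot\EE[M]_1}+\EE|A|_1\Big)\le C.$$
The triangle inequality now yields
\begin{equation}\label{eqn:length}
\sum_{|k|\le2n}W(m_{k-1},m_{k+1})\le C.
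\end{equation}

\smallskip
\noindent{\em Step 2: passage to the limit.}
Choose a parity by a fair coin. Glue optimal couplings to obtain random points $y_k$, for $|k|\le2n+1$ of that parity, where $y_k$ is distributed as the image of $m_k/|m_k|$ under $T$. Set $\Gamma_n(a)=y_k$ for $k-1\le na<k+1$. By \eqref{eqn:length}, $\EE\,\Var\Gamma_n\le C$. All values lie in the compact set $T\BB$, so Helly's theorem shows that the laws of $\Gamma_n$ are tight in $L^1([-2,2];H)$. Let $\Gamma$ be the right-continuous representative of a subsequential limit in law. Lower semicontinuity of the variation gives $\EE\,\Var\Gamma\le C$.

Let $\varphi\ge0$ be bounded and continuous, and vanish for $|a|\ge3/2$. By \eqref{eqn:mass} and optional stopping,
\begin{align*}
4\,\EE\int\varphi(a,\Gamma_n(a))\,da+o(1)&\ge\frac1{n^2}\sum_k\int\varphi(k/n,Tx)\,m_k(dx)\\
&=\EE\sum_{i<I}\varphi(B_{\tau_i},T\xi_i)\big([B]_{\tau_{i+1}}-[B]_{\tau_i}\big).
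\end{align*}
For $d[B]$-a.e.\ $t$, the path $B$ is nonconstant on every interval ending at $t$, so the last $\tau_i\le t$ tends to $t$ as $n\to\infty$. By dominated convergence, the right side tends to $\EE\int_0^{\tau_I}\varphi(B,TX)\,d[B]$. This proves \eqref{eqn:dominate} for such $\varphi$. The measure on the left of \eqref{eqn:dominate} is carried by $\{|a|\le1\}$, so the inequality holds for all Borel $\varphi\ge0$.
\end{proof}

The \emph{occupation measure} of $TX$ is $\mu(E)=\EE\int_0^1\one_E(TX_t)\,d[M]_t$. For the rest of this subsection, $P(x)$ is the projection onto $V_\mu(x)$ for this measure.

\begin{theorem}[Tangential noise]\label{thm:tangent}
Let $T\colon U\to H$ be Hilbert--Schmidt and let $X$ be a semimartingale in $U$. Then the range of $TQ_t^{1/2}$ lies in $V_\mu(TX_t)$ for $d[M]\,d\PP$-a.e.\ $(t,\omega)$.
\end{theorem}
\begin{proof}
By rescaling $X$ and $T$ in opposite directions, assume $\|T\|_{\HS}\le1/2$. Put $c_t=[M]_t+|A|_t$. Fix a unit vector $e\in H$ and $\eta>0$. Set
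$$E=\{x:\|P(x)e\|\le\eta\},\qquad q_t=\|Q_t^{1/2}T^*e\|^2,$$
so that the bracket of $\ip{e,TM}$ is $\int q\,d[M]$.

Let $r\in(0,1)$. Consider stopping times $\sigma\le\tau\le1$ such that $c_\tau-c_\sigma\le r^2$ and $\|M-M_\sigma\|\le r$ on $[\sigma,\tau]$. We claim
\begin{equation}\label{eqn:local}
\EE\int_\sigma^\tau\one_E(TX)\,q\,d[M]\le C(\eta+r)\,r^2\,\PP(\sigma<\tau).
\end{equation}
Split $\{\sigma<\tau\}$ into countably many events known at time $\sigma$, on each of which $\|X_\sigma-x_0\|\le r$ for a fixed $x_0$. Condition on one of them. With $t'=(\sigma+t)\wedge\tau$, define
$$\hat X_t=(\hat X^1_t,\hat X^2_t)=\frac1{3r}\Big(X_\sigma-x_0+M_{t'}-M_\sigma,\ \frac{A_{t'}-A_\sigma}{r}\Big),\qquad B_t=\ip{e,T\hat X_t^1}.$$
Lemma~\ref{lem:paths} applies in $U\times U$ with the operator $T\times T$, and yields $\Gamma=(\Gamma^1,\Gamma^2)$. By \eqref{eqn:dominate}, there is a Borel function $0\le\psi\le4$ with
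$$\EE\int\delta_{(B,T\hat X^1,T\hat X^2)}\,d[B]=\EE\int\psi(a,\Gamma(a))\,\delta_{(a,\Gamma(a))}\,da.$$
We may take $\psi(a,y^1,y^2)=0$ unless $a=\ip{e,y^1}$. Consequently $\ip{e,\dot\Gamma^1}=1$ a.e.\ on $\{\psi>0\}$.

Set $\gamma=Tx_0+3r(\Gamma^1+r\Gamma^2)$. Since $X_{t'}=x_0+3r(\hat X^1_t+r\hat X^2_t)$, the curve measure $\EE\int\psi\,\delta_{(\gamma,\dot\gamma)}\,da$ has first marginal absolutely continuous with respect to $\mu$. By Lemma~\ref{lem:bundle}(ii), $\dot\gamma\in V_\mu(\gamma)$ a.e.\ on $\{\psi>0\}$. Thus a.e.\ on $\{\psi>0,\ \gamma\in E\}$,
$$1=\ip{P(\gamma)e,\dot\Gamma^1+r\dot\Gamma^2}-r\ip{e,\dot\Gamma^2}\le(2\eta+r)\|\dot\Gamma\|.$$
Integration gives $\EE\int\one_E(TX_{t'})\,d[B]_t\le4(2\eta+r)\,\EE\,\Var\Gamma$. Multiplying by $9r^2$ and summing over the conditioning events proves \eqref{eqn:local}.

Now let $\sigma\le\tau\le1$ be arbitrary stopping times. Cut $[\sigma,\tau]$ each time that $c$ has increased by $r^2$ or $M$ has moved by $r$. Every piece but the last satisfies $\Delta c+\|\Delta M\|^2\ge r^2$, so the expected number of pieces is at most $1+2r^{-2}\EE(c_\tau-c_\sigma)$. Summing \eqref{eqn:local} and letting $r\to0$, we obtain
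$$\EE\int_\sigma^\tau\one_E(TX)\,q\,d[M]\le C\eta\,\EE(c_\tau-c_\sigma).$$
By the monotone class theorem, this is an inequality between measures on the predictable $\sigma$-field. With $\theta=d[M]/dc$, it says that $\one_E(TX)\,\theta q\le C\eta$ a.e. Letting $e$ and $\eta$ range over countable dense sets, we conclude that almost everywhere
$$\theta_t\,\|Q_t^{1/2}T^*e\|^2\le C\,\|P(TX_t)e\|\qquad\text{for all unit vectors }e.$$
Finally, $\theta>0$ holds $d[M]\,d\PP$-a.e. Taking $e\perp V_\mu(TX_t)$ finishes the proof.
\end{proof}

\begin{theorem}[It\^o's formula]\label{thm:ito}
Let $T\colon U\to H$ be Hilbert--Schmidt, let $X$ be a semimartingale in $U$, and let $F\colon H\to K$ be Lipschitz. Suppose the operator field $G$ agrees with $\nabla_\mu F$ on $V_\mu(x)$ for $\mu$-a.e.\ $x$. Then
$$Y=F(TX)-\int G(TX)\,T\,dM$$
has zero energy. In particular, $F(TX)$ is a Dirichlet process.
\end{theorem}
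\begin{proof}
Here $C$ may depend on $F,G,T$, and $X$. Write $Z=TX$ and fix $\varepsilon>0$. Choose a finite rank orthogonal projection $\Pi$ on $U$ with $\|T-T\Pi\|\le\varepsilon$, and set
$$D(x)=G(x)P(x)T\Pi,\qquad R(x)=(\mathrm{Id}-P(x))T\Pi.$$
These are bounded Borel maps into spaces of Hilbert--Schmidt operators. Theorem~\ref{thm:tangent} gives, almost everywhere,
\begin{equation}\label{eqn:small}
\|R(Z)Q^{1/2}\|_{\HS}+\|(D(Z)-G(Z)T)Q^{1/2}\|_{\HS}\le C\varepsilon.
\end{equation}
For $\mu$-a.e.\ $x$, the map $u\mapsto F(x+P(x)T\Pi u)$ has G\^ateaux derivative $D(x)$ at zero. It is Lipschitz and depends on finitely many coordinates, so the derivative is a Fr\'echet derivative. By the theorems of Egorov and Lusin, there are $\delta>0$ and a compact set $E$ with $\mu(H\setminus E)\le\varepsilon^2$ such that $D$ and $R$ have a bounded modulus of continuity $\omega$ on $E$, and
\begin{equation}\label{eqn:expand}
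\|F(x+Tu)-F(x)-D(x)u\|\le C\big(\varepsilon\|u\|+\|R(x)u\|+\|u\|\one_{\{\|u\|>\delta\}}\big)
\end{equation}
for all $x\in E$ and $u\in U$.

Fix an interval $[s,t]$. Let $\sigma$ be the first time in it at which $Z\in E$, with $\sigma=t$ if there is none. On $[s,\sigma)$ the process is outside $E$, and we use only the Lipschitz continuity of $F$ and the boundedness of $G$. On $[\sigma,t]$ we apply \eqref{eqn:expand} with $x=Z_\sigma$ and $u=X_t-X_\sigma$. Then \eqref{eqn:isom} and \eqref{eqn:small} give
\begin{align*}
\EE\|Y_t-Y_s\|^2\le{}&C\,\EE\int_s^t\big(\varepsilon^2+\one_{H\setminus E}(Z)\big)d[M]+C\,\EE\int_\sigma^t\omega(\|Z-Z_\sigma\|)^2d[M]\\
&+C\,\EE(|A|_t-|A|_s)^2+C\,\EE\big(\|u\|^2\one_{\{\|u\|>\delta\}}\big).
\end{align*}
Sum over a partition and let its mesh tend to zero. The first terms add up to at most $C\varepsilon^2$. The second and third sums vanish by continuity of the paths and dominated convergence. The fourth vanishes because the sums $\sum\|u\|^2$ are uniformly integrable and $\max\|u\|\to0$. Since $\varepsilon$ was arbitrary, $Y$ has zero energy.
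\end{proof}

\subsection{Equivalence of \ref{c:cons}--\ref{c:semi}}

\begin{theorem}[Equivalence]\label{thm:equiv}
Under Assumption~\ref{ass:standing}, conditions \ref{c:cons}--\ref{c:semi} are equivalent.
\end{theorem}
\begin{proof}
We show $\ref{c:cons}\Leftrightarrow\ref{c:tan}$ and $\ref{c:cons}\Rightarrow\ref{c:ito}\Rightarrow\ref{c:semi}\Rightarrow\ref{c:cons}$.

\smallskip
\noindent{\em Equivalence $\ref{c:cons}\Leftrightarrow\ref{c:tan}$:}
If $G$ is conservative, then $G(x)v=F'(x,v)$ holds $\pi$-a.e.\ by Lemma~\ref{lem:curves}, and \eqref{eqn:agree} gives \ref{c:tan}. Conversely, let $\gamma$ be absolutely continuous and let $\mu$ be the image of Lebesgue measure under $\gamma$. Lemma~\ref{lem:bundle}(ii) gives $\dot\gamma\in V_\mu(\gamma)$ a.e., so \ref{c:tan} implies \eqref{eqn:cons}.

\smallskip
\noindent{\em Implication $\ref{c:cons}\Rightarrow\ref{c:ito}$:}
Let $Z=\Phi(TX)$, and let $\mu$ be the occupation measure of $TX$. By Theorem~\ref{thm:ito}, $N=\int\nabla_\mu\Phi(TX)\,T\,dM$. If $\Gamma$ has finite variation, then so does $\Phi\circ\Gamma$. Lemma~\ref{lem:curves} therefore gives
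$$(F\circ\Phi)'(x,v)=G(\Phi(x))\,\Phi'(x,v)\qquad\text{for $\pi$-a.e. }(x,v).$$
By \eqref{eqn:agree}, the field $G(\Phi(x))\nabla_\mu\Phi(x)$ agrees with $\nabla_\mu(F\circ\Phi)$ on $V_\mu$. Apply Theorem~\ref{thm:ito} to $F\circ\Phi$.

\smallskip
\noindent{\em Implication $\ref{c:ito}\Rightarrow\ref{c:semi}$:}
Put $g_t=G(Z_t)$. By \eqref{eqn:average}, it suffices to show that
$$a_h(N):=\Big(\frac1h\,\EE\int_0^{1-h}\Big\|\int_t^{t+h}g_s\,dN_s-g_{t+h}(N_{t+h}-N_t)\Big\|^2dt\Big)^{1/2}$$
tends to zero. For fixed $g$ this is a seminorm in $N$, bounded by $2\sup\|G\|\,(\EE[N]_1)^{1/2}$. The formula for $N$ above shows that $[N]$ is absolutely continuous. By approximation, we may thus assume that $N$ takes values in a finite dimensional subspace and that $d[N]/dt$ is bounded. Restrict $g_t$ to this subspace. Translation in time is then continuous on $g$ in $L^4(dt\,d\PP)$. Write the vector inside the norm as
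$$\int_t^{t+h}(g_s-g_t)\,dN_s+(g_t-g_{t+h})(N_{t+h}-N_t).$$
The contribution of the first term tends to zero by \eqref{eqn:isom}. So does that of the second, by Cauchy--Schwarz and the bound $\EE\|N_{t+h}-N_t\|^4=O(h^2)$.

\smallskip
\noindent{\em Implication $\ref{c:semi}\Rightarrow\ref{c:cons}$:}
Recall that an absolutely continuous real function has zero derivative a.e.\ on the preimage of any null set. After reparametrizing by arclength, it therefore suffices to prove \eqref{eqn:cons} for Lipschitz curves $\gamma\colon\R\to H$. Put $f=F\circ\gamma$. The same fact shows that bounded Borel versions of $\dot\gamma$ and $\dot f$ are conservative for $\gamma$ and $f$. By the implications already proved, both satisfy \eqref{eqn:semi} along a standard Brownian motion $B$. Combine these two estimates with \eqref{eqn:semi} for $(F,G)$ along $Z=\gamma(B)$. The function $w=\dot f-G(\gamma)\dot\gamma$ then satisfies
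$$\frac1h\,\EE\int_0^{1-h}\|w(B_{t+h})\|^2(B_{t+h}-B_t)^2dt\to0.$$
Since $\EE[(B_{t+h}-B_t)^2\mid B_{t+h}]\ge ht/(t+h)$, we get $\int_0^1\EE\|w(B_t)\|^2dt=0$. Hence $w=0$ a.e.
\end{proof}

\subsection{The exact norm gap}
It remains to show that no smaller gap will do. In the example below, the $j$th coordinate of a martingale hops between staggered segments. The hops cost the martingale quadratic variation of order $\rho_j^2$, whereas a curve that follows the segments pays length of order $\rho_j$. When $T$ is not Hilbert--Schmidt, the first cost can be made summable and the second not.

\begin{theorem}[Threshold]\label{thm:threshold}
For a bounded operator $T\colon U\to H$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $T$ is Hilbert--Schmidt.
\item $F(TX)$ is a Dirichlet process for every semimartingale $X$ in $U$ and every Lipschitz map $F$ from $H$ to a Hilbert space.
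\item For all such $X$ and $F$, every conservative operator field for $F$ satisfies \eqref{eqn:ito} along $Z=TX$.
\item For all such $X$ and $F$ with $X$ regular, every conservative operator field for $F$ satisfies \eqref{eqn:semi} along $Z=TX$.
\end{enumerate}
If $T$ is not Hilbert--Schmidt, a single regular martingale $X$ violates (b), (c), and (d). Moreover, for some Lipschitz $f\colon H\to\R$, the sums $\sum(\Delta f(TX))^2$ along uniform partitions do not converge in probability.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:ito} and~\ref{thm:equiv} show that (a) implies the rest. Suppose $T$ is not Hilbert--Schmidt. There are orthonormal sequences $(u_j)_{j\ge0}$ in $U$ and $(e_j)_{j\ge0}$ in $H$ with
$$Tu_j=t_je_j,\qquad t_j>0,\qquad\sum t_j^2=\infty.$$
For compact $T$, use singular vectors. Otherwise $T$ is bounded below on an infinite dimensional subspace, and we pick $u_j$ there orthogonal to $u_i$ and $T^*Tu_i$ for all $i<j$. For $x\in H$, write $x_j=\ip{x,e_j}$.

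Fix a small absolute constant $\varepsilon\le1/4$. For $j\ge1$ set $\rho_j=c\,t_j^2/(t_1^2+\dots+t_j^2)$. If $c>0$ is small, the Abel--Dini theorem gives
$$\sum\rho_j=\infty,\qquad\sum\rho_j^2/t_j^2<\infty,\qquad\sum\rho_j^2\le\varepsilon.$$
Choose lengths $\ell_j\to0$ and integers $n_j$ in turn so that, with $r_j=\rho_j\ell_j$,
\begin{equation}\label{eqn:scales}
\sum_{j\le J}\ell_j^{-2}\le\varepsilon n_J,\qquad n_Jr_{J+1}^2\le\varepsilon,\qquad r_{J+1}\le r_J/2\qquad\text{for all }J\ge1.
\end{equation}
A \emph{beam of generation $j$} is a planar segment
$$\big[(k-\tfrac34)\ell_j,(k+\tfrac34)\ell_j\big]\times\{ir_j\},\qquad i,k\in\Z,\quad i\equiv k\pmod 2.$$
We call $k\ell_j$ its center. Distinct beams of generation $j$ are at distance at least $r_j$. Let $E$ be the closed set of all $x\in H$ such that $(x_0,x_j)$ lies on a beam of generation $j$ for every $j\ge1$.

\smallskip
\noindent{\em Step 1: a martingale that is usually in $E$.}
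Let $B$ be a standard Brownian motion. For each $j$, keep an integer $k$, initially zero. Whenever $|B-k\ell_j|$ reaches $\frac34\ell_j$, move $k$ by one in the direction of $B$. Call these times $\sigma_{j,1}<\sigma_{j,2}<\cdots$ the \emph{switches} of generation $j$. Between switches $B$ moves by at least $\ell_j/2$, so on average at most $4\ell_j^{-2}$ of them occur by time $1$.

Let $\beta_{j,i}$ be independent copies, also independent of $B$, of the martingale $\beta(s)=\EE[\operatorname{sign}B'_1\mid B'_{s\wedge1}]$, where $B'$ is a Brownian motion. This martingale runs from $0$ to $\pm1$ in unit time and has absolutely continuous bracket. For numbers $\delta_j>0$ to be chosen, define
$$Y_j(t)=r_j\sum_i\beta_{j,i}\big((t-\sigma_{j,i})_+/\delta_j\big),\qquad X=\frac{B}{t_0}u_0+\sum_{j\ge1}\frac{Y_j}{t_j}u_j,\qquad Z=TX.$$
Given $B$, the $Y_j$ are independent martingales; given the $\beta_{j,i}$, the process $B$ is a martingale. Hence all are martingales in their joint natural filtration. Since $\EE Y_j(1)^2\le4\rho_j^2$, the series defines a continuous, square integrable, regular martingale $X$.

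Say that $t$ is \emph{quiet} if, for every $j$, no switch of generation $j$ occurs in $[t-\delta_j,t]$. At a quiet time, $Y_j/r_j$ is an integer with the parity of the current $k$, and so $Z_t\in E$. Switches occur only when $B$ lies in $\ell_j(\frac14+\frac12\Z)$, a closed null set that omits zero. By compactness of $[0,1]$, the probability that $B$ visits this set during $[t-\delta,t]$ tends to zero with $\delta$, uniformly in $t$. We may therefore choose $\delta_j$ so that
\begin{equation}\label{eqn:quiet}
\PP(t\text{ is not quiet})\le\varepsilon\qquad\text{for all }t\in[0,1].
\end{equation}

\smallskip
\noindent{\em Step 2: failure of (c) and (d).}
We claim that $G(x)v=\one_E(x)\,v_0$ is conservative for $F=0$. If not, some absolutely continuous curve $\gamma$ has $\dot\gamma_0\ne0$ on a subset of $\gamma^{-1}(E)$ of positive measure. On a smaller compact set of positive measure, $\gamma_0$ is strictly monotone and has a Lipschitz inverse. Reparametrizing by $\gamma_0$ gives a compact set $S\subset\R$ of measure $|S|>0$ and a map $\Gamma\colon S\to E$ of finite variation with $\Gamma_0(a)=a$.

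Divide $\R$ into cells $[2k\ell_j,(2k+2)\ell_j)$. The projections of the beams with even $i$ miss a quarter of each cell, and the same holds for odd $i$. If $S$ fills more than three quarters of a cell, then $\Gamma_j/r_j$ takes both parities in that cell. By the Lebesgue density theorem, there are at least $|S|/(4\ell_j)$ such cells for all $j$ beyond some $j_0$. By \eqref{eqn:scales},
$$\|x-x'\|\ge\tfrac12\sum_{j\ge1}r_j\one_{\{x_j\ne x'_j\}}\qquad\text{for }x,x'\in E.$$
The variation of $\Gamma$ is thus at least $\frac{|S|}8\sum_{j>j_0}\rho_j=\infty$. This contradiction proves the claim.

The process in \eqref{eqn:ito} is $-\int\one_E(Z)\,dB$, whose energy is at least $1-\varepsilon$ by \eqref{eqn:quiet}. By Cauchy--Schwarz, the expression in \eqref{eqn:semi} is at least $(1-h)(1-\sqrt{3\varepsilon})$. Thus (c) and (d) fail.

\smallskip
\noindent{\em Step 3: failure of (b).}
Choose signs $\theta_j$ so that the sums $s_J=\sum_{j\le J}\theta_j\rho_j$ lie in $[-2,2]$ and have both $0$ and $1$ as cluster points. For $x\in E$, let $c_j(x)$ be the center of its beam of generation $j$, and set
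$$f(x)=\sum_{j\ge1}\theta_j\rho_j\,(x_0-c_j(x)).$$
The $j$th term is at most $\frac34r_j$ in absolute value. If $x,x'\in E$ lie on the same beams in generations $1,\ldots,J$, where $J\ge0$, then
\begin{equation}\label{eqn:slope}
|f(x)-f(x')-s_J(x_0-x_0')|\le3r_{J+1}.
\end{equation}
If their beams first differ in generation $J+1$, then $\|x-x'\|\ge r_{J+1}$. If the beams never differ, \eqref{eqn:slope} holds for all $J$. In both cases $|f(x)-f(x')|\le5\|x-x'\|$. Extend $f$ to a $5$-Lipschitz function on $H$.

Partition $[0,1]$ into $n_J$ equal intervals. Call an interval \emph{good} if its endpoints are quiet and it contains no switch of generation at most $J$. By \eqref{eqn:scales} and \eqref{eqn:quiet}, the expected number of bad intervals is at most $6\varepsilon n_J$. On good intervals use \eqref{eqn:slope}, and on bad ones use $|\Delta f(Z)-s_J\Delta B|\le7\|\Delta Z\|$. This gives
$$\EE\sum\big(\Delta f(Z)-s_J\Delta B\big)^2\le9\varepsilon+49\Big(4\sum_j\rho_j^2+\EE\sum_{\rm bad}(\Delta B)^2\Big)\le C\sqrt\varepsilon,$$
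where the last step is Cauchy--Schwarz with $\EE\sum(\Delta B)^4=3/n_J$. Recall that $\sum(\Delta B)^2\to1$. For small $\varepsilon$ and large $J$, the quantity $(\sum(\Delta f(Z))^2)^{1/2}$ is therefore within $1/4$ of $|s_J|$ with probability at least $3/4$. Since $s_J$ clusters at both $0$ and $1$, these sums do not converge in probability, and $f(Z)$ is not a Dirichlet process.
\end{proof}

The failure in Step 2 is not an artifact of allowing merely Borel derivatives. Because $E$ is closed, the set-valued field $x\mapsto[0,\one_E(x)]\,e_0$ has closed graph and compact convex values, and it satisfies the definition of conservativity in \cite{BP}.

\end{document}
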